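\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,longtable}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\sO}{\mathsf O}
\newcommand{\sD}{\mathsf D}
\newcommand{\sT}{\mathsf T}
\newcommand{\good}{\theta_{\mathsf G}}
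\newcommand{\bad}{\theta_{\mathsf B}}

\title{Social Learning in Capacitated Multicommodity Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Successive generations of travelers, with random demand, play a Wardrop equilibrium for the public belief about a persistent state. Edge costs diverge at capacity and are observed, possibly with noise, on the edges in use. For every capacitated network with any number of origin-destination pairs, we give necessary and sufficient conditions for strong and for weak learning to be guaranteed. The guarantee ranges over all cost functions and all demand distributions whose support is connected, approaches a given peak demand and, for strong learning, contains zero. The conditions can be checked by linear programming. With a common origin, the condition for strong learning has an explicit graph-theoretic form, which reduces to a series-parallel property when capacities and peak demands are infinite. In contrast, it is undecidable whether a capacitated multicommodity network ensures weak learning when the demand has full support.
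\end{abstract}

\maketitle

\section{Introduction}

A navigation service learns about a road from the drivers who take it, and drivers take the roads that currently look best. A road with an undeserved bad reputation may therefore stay empty and keep that reputation forever. Fluctuations in traffic offer a way out, because on a busy day congestion sends drivers to roads that they would otherwise avoid. On which networks is this enough for the public to learn the true costs?

\citet{MST22} posed this question for a single origin-destination pair, finitely many states and exactly observed costs. They speak of \emph{strong learning} when the state is eventually identified, and of \emph{weak learning} when traffic is eventually routed as if it were known. Their answer is in terms of series-parallel networks. We determine exactly when learning is guaranteed on a given network with given capacities, in a model that has none of these three restrictions.

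\subsection{Our contribution}

We allow any number of commodities (origin-destination pairs), finite or infinite capacities, a Polish state space, and centered observation noise with locally bounded variance. Costs diverge as loads approach capacities.

The central object is a \emph{jam}. This is a flow, possibly with infinite entries, that follows cheapest routes for some edge prices that are positive exactly on the saturated edges. Its definition involves no cost functions. Fix a \emph{peak}, that is, a positive demand vector at the limit of what the network can carry, and consider the demand distributions whose support is connected and approaches this peak. We obtain three main results.

First, weak learning occurs for all costs and all such distributions if and only if every jam at the peak uses every edge. For supports that also contain zero, strong learning always occurs if and only if every jam at the peak saturates every edge (Theorems~\ref{th:learning} and~\ref{th:converse}). Noise does not affect either criterion. This addresses the question, left open by \citet{MST22}, of how noise and random demand combine.

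Second, when the commodities share an origin, we describe the networks that meet the strong criterion (Theorem~\ref{th:origin}). For one commodity and infinite capacities they are the series-parallel networks. For one commodity and a finite network capacity they are the networks in which every edge lies in a minimum cut, whether or not they are series-parallel.

Third, one may ask for a criterion for a prescribed demand support. With one commodity and full support, the results above provide it. With many commodities we prove that no computable criterion exists: whether weak learning always occurs under full support is undecidable, even on acyclic networks (Theorem~\ref{th:undecidable}).

We also give an exact criterion for strong learning when the prescribed support is bounded, connected and contains zero, and an exponential rate for finitely many states and Gaussian noise.

\subsection{Literature review}

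The model and the two notions of learning come from \citet{MST22}; we use the numbering of their arXiv version. Their Theorem~6 asserts that, on a series-parallel network, strong learning occurs if the demand has full support, and weak learning occurs if the demand approaches the network capacity. Their Theorem~7 shows that any other network admits capacities and costs for which weak learning fails. A corrigendum \citep{MST23} reports that Theorem~6 is incorrect and supplies an amended version. We have seen only its abstract, and we claim no priority for statements about one commodity on a series-parallel network with finitely many states and no noise. Examples~\ref{ex:three} and~\ref{ex:gap} show what goes wrong with the original hypotheses.

\citet{WA19} treated constant demand, finitely many states and Gaussian noise. They proved that beliefs and loads converge and that the limit belief is correct on the used edges, as in a self-confirming equilibrium \citep{FL93}. Our Lemma~\ref{le:belief} is a counterpart for random demand. The idea behind it, that a Bayesian learns the outcome of the actions taken in the limit, goes back at least to \citet{EK88}.

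The argument of \citet{MST22} rests on the monotonicity of equilibrium loads in the demand. \citet{CDS23} established monotonicity for some classes of multicommodity games, but it fails already on a triangle \citep{F79}. We do not use it. Heavy-traffic limits were studied by \citet{CCMS20}, for the price of anarchy under regularity assumptions on costs, and by \citet{VC23}, for affine costs. Jams constrain such limits for all divergent costs at once.

The undecidability proof starts from Hilbert's tenth problem \citep{M70,D73}. Encoding that problem by real functions is an idea familiar from \citet{R68}, and we remove bounded errors by rescaling, as in \citet{H41}.

\subsection{Outline of the paper}

Sections~\ref{se:static} and~\ref{se:dynamic} set up the static and dynamic games. Section~\ref{se:learning} states the results and illustrates them. Their proofs occupy Section~\ref{se:proofs}. Section~\ref{se:remarks} discusses the speed of learning and open questions.

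\section{Multicommodity routing games with unknown state}\label{se:static}

A \emph{network} $\cN$ consists of a finite directed multigraph $(\cV,\cE)$, capacities $\gamma_e\in(0,\infty]$, and a finite set $I$ of commodities. Commodity $i$ has an origin $\sO_i$ and a destination $\sD_i\ne\sO_i$. Its \emph{routes} are the simple paths from $\sO_i$ to $\sD_i$, and they form a nonempty set $\cR_i$. Let $\cR$ be the disjoint union of the $\cR_i$. Every vertex and every edge is assumed to lie on a route.

A \emph{flow} $y\in\R_+^{\cR}$ has \emph{demand} $d_i=\sum_{r\in\cR_i}y_r$ and \emph{loads} $x_e=x_e(y)=\sum_{r\ni e}y_r$. It is \emph{feasible} if $x_e<\gamma_e$ for all $e$. The demands of feasible flows form a set $\cD$, which is open in $\R_+^I$ and stable under decreasing coordinates. For $p\in\R^{\cE}$, write $p(r)=\sum_{e\in r}p_e$. We say that $p$ \emph{supports} $y$ if
\[
p(r)\le p(r')\qquad\text{for all $i\in I$ and all $r,r'\in\cR_i$ with $y_r>0$.}
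\]
A \emph{cost profile} $c$ assigns to each edge a continuous, strictly increasing function $c_e\colon[0,\gamma_e)\to\R_+$ with $\lim_{x\to\gamma_e}c_e(x)=\infty$.

\begin{definition}
A feasible flow is a \emph{Wardrop equilibrium} for $c$ if it is supported by $(c_e(x_e))_{e\in\cE}$.
\end{definition}

All equilibria with demand $d\in\cD$ have the same load vector $x^*(d,c)$; see Lemma~\ref{le:eq}.

The state $\Theta$ is drawn from a prior $\mu$ on a Polish space $\cT$. Each state $\theta$ has a cost profile $c(\cdot,\theta)$, and distinct states have distinct profiles. We assume that $c_e(x,\cdot)$ is Borel and $\mu$-integrable for every $x<\gamma_e$. For a belief $\nu$ that makes these functions integrable, put $c_e(x,\nu)=\int c_e(x,\theta)\,\nu(\mathrm d\theta)$. By dominated and monotone convergence this is again a cost profile. Its equilibrium load is denoted by $x^*(d,\nu)$.

\section{Dynamic routing games with noisy observations}\label{se:dynamic}

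In period $t=1,2,\dots$ a demand $D^t$ is drawn from a distribution $F$ on $\cD$, independently of the state and of the past. Let $S$ be the support of $F$ relative to $\cD$. A bar over a set denotes its closure in the compact space $[0,\infty]^I$.

Let $\cF^t$ be the $\sigma$-field generated by the demands and observations before period $t$, and let $\mu^t$ be the conditional law of $\Theta$ given $\cF^t$. The load in period $t$ is $x^t=x^*(D^t,\mu^t)$. On each edge with $x_e^t>0$ the public observes
\[
C_e^t=c_e(x_e^t,\Theta)+\xi_e^t .
\]
On the other edges nothing is observed, and we set $C_e^t=\xi_e^t=0$. Conditionally on $(\Theta,\cF^t,D^t)$, the noise on a used edge has mean zero and variance at most $v_e(x_e^t,D^t)$, where $v_e$ is continuous on $(0,\gamma_e)\times\cD$. For instance, the variance may be proportional to the load, to its inverse, or to the total demand. These data define a \emph{game} on $\cN$. The game is \emph{noiseless} if $\xi\equiv0$.

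By martingale convergence, $\mu^t$ almost surely converges weakly to the conditional law $\mu^\infty$ of $\Theta$ given $\cF^\infty=\sigma(\bigcup_t\cF^t)$.

\begin{definition}
A game exhibits
\begin{enumerate}[(a)]
\item \emph{strong learning} if $\mu^\infty=\delta_\Theta$ almost surely;
\item \emph{weak learning} if, almost surely, $x^*(d,\mu^\infty)=x^*(d,\delta_\Theta)$ for all $d\in S$.
\end{enumerate}
\end{definition}

Probabilities refer to the joint law of the state, the demands and the noise. As in Example~4 of \citet{MST22}, weak learning concerns the demands that can occur.

\section{Learning in the dynamic game}\label{se:learning}

Demands, loads and supporting prices also make sense for flows with infinite entries.

\begin{definition}
A vector $y\in[0,\infty]^{\cR}$ \emph{uses} edge $e$ if $x_e>0$ and \emph{saturates} it if $x_e=\gamma_e$. It is a \emph{jam at} $\bar d\in[0,\infty]^I$ if it has demand $\bar d$, satisfies $x_e\le\gamma_e$ for all $e$, and is supported by some $p\in\R_+^{\cE}$ such that
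\[
p_e>0\iff x_e=\gamma_e .
\]
\end{definition}

Jams exist at every point of $\overline{\cD}$, by Lemma~\ref{le:jam}.

\begin{theorem}\label{th:learning}
Consider a game in which $S$ is connected.
\begin{enumerate}[\upshape(a)]
\item Suppose that $0\in S$ and that for each edge $e$ there is $\bar d\in\overline S$ such that every jam at $\bar d$ saturates $e$. Then strong learning occurs.
\item Suppose that for each edge $e$ there is $\bar d\in\overline S$ such that every jam at $\bar d$ uses $e$. Then weak learning occurs.
\end{enumerate}
\end{theorem}

A \emph{peak} is a point $\bar d\in\overline{\cD}\setminus\cD$ with positive coordinates. A \emph{ramp} to $\bar d$ is a set $\{d(s):0\le s<1\}$ where each $d_i(\cdot)$ is continuous and increases strictly from $0$ to $\bar d_i$. It is a relatively closed subset of $\cD$. With one commodity, the only peak is the network capacity $\gamma$, that is, the value of a minimum cut, and the only ramp is $[0,\gamma)$.

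\begin{theorem}\label{th:converse}
Let the support of $F$ be a ramp to a peak $\bar d$.
\begin{enumerate}[\upshape(a)]
\item If some jam at $\bar d$ leaves an edge unsaturated, then strong learning fails in some noiseless two-state game with demand distribution $F$.
\item If some jam at $\bar d$ leaves an edge unused, then weak learning fails in some such game.
\end{enumerate}
\end{theorem}

Say that weak learning is \emph{guaranteed at} a peak $\bar d$ if it occurs in every game with $S$ connected and $\bar d\in\overline S$. Say that strong learning is \emph{guaranteed at} $\bar d$ if it occurs in every such game with $0\in S$. The two theorems combine as follows.

\begin{corollary}\label{co:iff}
Strong learning is guaranteed at a peak if and only if every jam at that peak saturates all edges. Weak learning is guaranteed there if and only if every such jam uses all edges.
\end{corollary}

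Both conditions are decidable when the finite capacities and peak coordinates are rational. Indeed, one can list which routes carry zero, finite or infinite flow and which edges are saturated. Each case is then a system of linear equations and inequalities in $p$ and the finite entries of $y$.

With a common origin the first condition can be read from the graph. Recall that a two-terminal network is \emph{series-parallel} (SP) if it is built from single edges by series and parallel compositions. Let $\cN^+$ be obtained from $\cN$ by adding a vertex $\sT$ and, for each $i$, an edge from $\sD_i$ to $\sT$ of capacity $\bar d_i$. Let $\cH$ be the subgraph of $\cN^+$ formed by the edges of infinite capacity and their endpoints.

\begin{theorem}\label{th:origin}
Suppose that all commodities have origin $\sO$. Strong learning is guaranteed at a peak $\bar d$ if and only if the following three conditions hold.
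\begin{enumerate}[\upshape(i)]
\item $\cN^+$ is acyclic, and at each vertex other than $\sO$ and $\sT$ the total incoming and outgoing capacities, possibly infinite, are equal.
\item $\cH$ is empty or is an SP network from $\sO$ to $\sT$.
\item If $u$ and $v$ are vertices of $\cH$ and $\cN^+$ has a path from $u$ to $v$, then so does $\cH$.
\end{enumerate}
\end{theorem}

Reversing all edges gives the corresponding result for a common destination.

\begin{corollary}\label{co:origin}
\begin{enumerate}[\upshape(a)]
\item With a common origin, infinite capacities and $\bar d=(\infty,\dots,\infty)$, each of strong and weak learning is guaranteed if and only if $\cN^+$ is SP.
\item With one commodity and $\gamma<\infty$, strong learning is guaranteed if and only if every edge belongs to a minimum cut.
\end{enumerate}
\end{corollary}

For one commodity, $\cN^+$ is SP exactly when $\cN$ is. So part (a) also shows that the converse theorem of \citet{MST22} holds for full-support demand without any finite capacity.

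We turn to a prescribed support that need not be a ramp. Call $e$ a \emph{bottleneck} for $d\in\R_+^I$ if it is saturated by every flow with demand $d$ whose loads do not exceed the capacities.

\begin{proposition}\label{pr:bounded}
Let $S$ be bounded and connected, with $0\in S$. Strong learning occurs in every game with demand distribution $F$ if and only if each edge is a bottleneck for some point of $\overline S$.
\end{proposition}

This covers full support when all capacities are finite. Once finite and infinite capacities are mixed, weak learning under full support admits no effective description.

\begin{theorem}\label{th:undecidable}
No algorithm decides, given an acyclic multicommodity network with capacities in $\{1,3,\infty\}$, whether weak learning occurs in every game on it with $S=\cD$. The same holds if only noiseless two-state games are considered.
\end{theorem}

\subsection{Success and failure of learning}

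\begin{example}[One SP graph, three regimes]\label{ex:three}
One commodity crosses an edge of capacity $1$ and then one of two parallel edges, each of capacity $\kappa\ge1/2$. The peak is $1$. By Corollary~\ref{co:origin}, strong learning is guaranteed only for $\kappa=1/2$.

If $\kappa\le1$, every jam uses all edges. This is forced by the capacities when $\kappa<1$. When $\kappa=1$, a parallel edge carrying all the traffic would have a positive price while the empty one would be free. So weak learning is guaranteed.

If $\kappa>1$, sending everything through one of the parallel edges is a jam. Hence weak learning can fail on this SP network, even with full support.
\end{example}

\begin{example}[Learning on a non-SP network]
Consider the Wheatstone network with capacity $2$ on $(\sO,a)$ and $(b,\sD)$, and capacity $1$ on $(\sO,b)$, $(a,b)$ and $(a,\sD)$. Here $\gamma=3$, and Theorem~\ref{th:origin} guarantees strong learning.
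\end{example}

\begin{example}[Several commodities]
Take the triangle with edges $(a,b)$, $(b,c)$, $(a,c)$ of infinite capacity, and commodities from $a$ to $b$ and from $a$ to $c$. The routes of each commodity form an SP network. Yet at the peak $(\infty,\infty)$ the network $\cN^+$ is the Wheatstone network, so weak learning can fail under proportional demands. Under full support, strong learning follows from Theorem~\ref{th:learning} with $\bar d=(0,\infty)$.

If we add a commodity from $b$ to $c$, strong learning is guaranteed at $(\infty,\infty,\infty)$. The same holds in any network with infinite capacities in which each edge joins the origin of some commodity to its destination. Indeed, that commodity has a route with infinite flow. This route is cheapest and has a positive price, so the direct edge has a positive price too.
\end{example}

\begin{example}[Disconnected support]\label{ex:gap}
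Take two parallel edges of infinite capacity, two equally likely states and no noise. Let $c_1(x,\theta)=c_2(x,\good)=x$ and $c_2(x,\bad)=\max\{x,4+x/2\}$, and let $S=\{1\}\cup[16,\infty)$. Demand $1$ uses only the first edge. Larger demands split evenly, at loads where the two states agree. The belief never moves, although in state $\good$ demand $1$ should be split. Thus connectedness cannot be dropped from Theorem~\ref{th:learning}(b).
\end{example}

\section{Proofs}\label{se:proofs}

\subsection{Sufficient conditions}

The first lemma adapts classical facts \citep{BMW56,H78} to capacities. Its proof does not need every edge to lie on a route, so it also applies after edges are deleted.

\begin{lemma}\label{le:eq}
For every cost profile $c$ and every $d\in\cD$, an equilibrium exists and its load vector is unique. If $d^n\to d$ in $\cD$ and the cost profiles $c^n$ converge pointwise to $c$, then $x^*(d^n,c^n)\to x^*(d,c)$.
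\end{lemma}

\begin{proof}
An equilibrium load $x$ satisfies $\sum_fc_f(x_f)(x_f-z_f)\le0$ for the load $z$ of every flow with the same demand. Strict monotonicity then gives uniqueness.

Fix a feasible $z$ and $\varepsilon>0$ with $z_f+\varepsilon<\gamma_f$ for all $f$. The $f$th term of the sum is at least $-c_f(z_f)z_f$. Distinguishing whether $x_e\ge z_e+\varepsilon$, we obtain
\begin{equation}\label{eq:bound}
c_e(x_e)\le K:=\max\Bigl\{\varepsilon^{-1}\sum_fc_f(z_f)z_f,\ \max_fc_f(z_f+\varepsilon)\Bigr\}.
\end{equation}
Truncate each cost at the level $K+1$ and extend it to $\R_+$ by this constant. The resulting uncapacitated game has an equilibrium, namely a minimizer of the Beckmann potential. The bound \eqref{eq:bound} holds for the truncated costs, so this flow is feasible and is an equilibrium for $c$.

Monotone functions that converge pointwise to a continuous function converge locally uniformly. Keeping the route proportions that generate $z$, we get feasible loads $z^n\to z$ with demands $d^n$, for large $n$. The corresponding constants in \eqref{eq:bound} tend to $K$. If $c_e(b_e)>K$, it follows that $x_e^*(d^n,c^n)\le b_e<\gamma_e$ for large $n$. So every limit point of the equilibrium flows is an equilibrium for $(d,c)$.
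\end{proof}

\begin{lemma}\label{le:jam}
Let $y^n$ be equilibria for a fixed cost profile, with demands tending to $\bar d\in[0,\infty]^I$. Every limit point of $(y^n)$ in $[0,\infty]^{\cR}$ is a jam at $\bar d$.
\end{lemma}

\begin{proof}
Assume that $y^n\to y$. Then $y$ has demand $\bar d$ and its loads do not exceed the capacities. Let $U$ be the set of edges that it saturates. The numbers $p^n_e=c_e(x_e(y^n))$ tend to infinity for $e\in U$, and are bounded by some $K$ for $e\notin U$. For large $n$, every route used by $y$ is used by $y^n$, so $p^n$ belongs to the polyhedron
\[
\{p\in\R_+^{\cE}: p\text{ supports }y,\ p_e\le K\text{ for }e\notin U\}.
\]
Each coordinate in $U$ is unbounded on this polyhedron, hence positive on some vector of its recession cone. The sum of these vectors is nonnegative, supports $y$, is positive on $U$, and vanishes elsewhere.
\end{proof}

\begin{lemma}\label{le:belief}
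Almost surely, for every $d\in S$ and every edge $e$ with $X:=x^*_e(d,\mu^\infty)>0$, we have $c_e(X,\mu^\infty)=c_e(X,\Theta)$.
\end{lemma}

\begin{proof}
By martingale convergence, almost surely $c_e(x,\mu^t)\to c_e(x,\mu^\infty)$ for all $e$ and all rational $x<\gamma_e$. Monotonicity and the continuity of the limit extend this to all $x$. By Lemma~\ref{le:eq}, $x^*(\cdot,\mu^t)$ converges locally uniformly to the continuous map $x^*(\cdot,\mu^\infty)$. By continuity it suffices to treat a countable dense subset of $S$, so we may fix $d$ and $e$.

Let $B_k$ be the closed ball in $\R_+^I$ with center $d$ and radius $1/k$, where $k$ is so large that $B_k\subset\cD$. Let $\widehat C_{k,n}$ be the average of $C_e^t$ over the periods $t\le n$ with $D^t\in B_k$. The number of such periods is almost surely asymptotic to $nF(B_k)$, and $F(B_k)>0$. For each compact interval $J\subset(0,\gamma_e)$ with rational endpoints, the variables
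\[
\xi_e^t\,\mathbf 1\{D^t\in B_k,\ x_e^t\in J\}
\]
are martingale differences with bounded variances. Their sum up to time $n$ is therefore $o(n)$ almost surely, simultaneously for all $k$ and $J$.

On the event $\{X>0\}$, choose $J$ with $X$ in its interior. For large $k$ and $t$, the condition $D^t\in B_k$ implies $x^t_e\in J$. Hence $\limsup_n\widehat C_{k,n}\in c_e(J,\Theta)$ for all large $k$. Shrinking $J$ gives
\[
L:=\limsup_k\limsup_n\widehat C_{k,n}=c_e(X,\Theta)\qquad\text{almost surely on }\{X>0\}.
\]
Both $L$ and $X$ are $\cF^\infty$-measurable. Conditioning on $\cF^\infty$ shows that, almost surely on $\{X>0\}$, we have $c_e(X,\theta)=L$ for $\mu^\infty$-almost every $\theta$. Integrating in $\theta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:learning}]
For any cost profile $c$, the set $J_e(c)=\{x^*_e(d,c):d\in S\}$ is an interval, by Lemma~\ref{le:eq} and the connectedness of $S$. By Lemma~\ref{le:jam}, it contains a positive number under the hypothesis of (b), and it equals $[0,\gamma_e)$ under the hypothesis of (a).

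Take $c=c(\cdot,\mu^\infty)$. By Lemma~\ref{le:belief}, the functions $c_e(\cdot,\mu^\infty)$ and $c_e(\cdot,\Theta)$ almost surely agree at the positive points of $J_e(c)$. By continuity they agree on all of $J_e(c)$. So for $d\in S$ an equilibrium under $\mu^\infty$ is an equilibrium under $\delta_\Theta$, which proves (b).

In case (a), $c(\cdot,\Theta)$ almost surely equals the $\cF^\infty$-measurable profile $c(\cdot,\mu^\infty)$. Thus $\mu^\infty$ is carried by the states with this profile, and $\Theta$ is the only one.
\end{proof}

\subsection{Necessary conditions}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
Let $y$ be a jam at $\bar d$, with loads $x$, prices $p$ and set of saturated edges $U$.

\emph{Step 1. There is a jam $y'$ at $\bar d$, with the same prices $p$ and with loads $x'\le x$, that is also supported by a strictly positive vector $q$.}
Let $\cR^p$ be the set of routes that are cheapest for $p$ within their commodity. Consider the linear program that minimizes $\sum_{e\notin U}x_e(z)$ over the flows $z$ carried by $\cR^p$, subject to
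\[
\sum_{r\in\cR_i}z_r=\bar d_i\ \ (\bar d_i<\infty),\qquad
x_e(z)=\gamma_e\ \ (e\in U,\ \gamma_e<\infty),\qquad
x_e(z)\le x_e\ \ (e\notin U).
\]
Routes with $y_r=\infty$ appear in none of these constraints. So replacing the infinite entries of $y$ by zero gives a feasible point. Let $z$ be optimal.

Duality provides numbers $\lambda_i$ and $q_e$ such that $q(r)\ge\lambda_i$ for $r\in\cR^p\cap\cR_i$, with equality when $z_r>0$. Here $q_e\ge1$ for $e\notin U$, while $\lambda_i=0$ if $\bar d_i=\infty$, and $q_e=0$ if $e\in U$ and $\gamma_e=\infty$. In particular, equality also holds when $y_r=\infty$.

Put $y'_r=\infty$ if $y_r=\infty$, and $y'_r=z_r$ otherwise. Then $y'$ has demand $\bar d$, saturates exactly $U$, and has loads $x'\le x$. After a large multiple of $p$ is added to $q$, the vector $q$ is positive and supports $y'$.

\emph{Step 2. There is a cost profile whose equilibria along the ramp increase to $y'$.}
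Define a flow $y(s)$ with demand $d(s)$ as follows. If $\bar d_i<\infty$, put $y_r(s)=y'_rd_i(s)/\bar d_i$ for $r\in\cR_i$. If $\bar d_i=\infty$, let $a_i$ be the sum of the finite entries of $y'$ on $\cR_i$. Put $y_r(s)=y'_rd_i(s)/(1+a_i+d_i(s))$ on those routes, and divide the remainder
\[
d_i(s)\,\frac{1+d_i(s)}{1+a_i+d_i(s)}
\]
equally among the routes with $y'_r=\infty$.

Let $Z=\{e:x'_e=0\}$. For $e\notin Z$, the load $x_e(s)$ of $y(s)$ is an increasing homeomorphism from $[0,1)$ onto $[0,x'_e)$. Set
\begin{equation}\label{eq:realize}
c_e(x_e(s))=s\,q_e+\frac{s}{1-s}\,p_e\qquad(e\notin Z).
\end{equation}
For $e\in U$ this defines a divergent cost on all of $[0,\gamma_e)$. For $e\notin U\cup Z$ it has the finite limit $q_e$ at $x'_e<\gamma_e$, and we extend it to a divergent cost. For $e\in Z$ we have $p_e=0$, and we choose any cost with $c_e(0)\ge q_e$.

The right side of \eqref{eq:realize}, taken on all edges, supports $y(s)$. Raising prices on the unused edges $Z$ preserves this property. Hence $y(s)$ is an equilibrium.

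\emph{Step 3. Proof of (a).}
Suppose that $x_e<\gamma_e$. Take two equally likely states. One has profile $c$. The other adds $z\mapsto(z-x_e)^+$ to the cost of $e$. Along the ramp the load of $e$ never exceeds $x_e$, so the observations are the same in both states. The belief stays at the prior.

\emph{Step 4. Proof of (b).}
Suppose that $x_e=0$, so that $e\in Z$, and let $r_0\in\cR_i$ contain $e$. For each edge $f\notin Z\cup r_0$, replace $c_f$ on $[0,x_f(1/2)]$ by its average with the constant $c_f(x_f(1/2))$. Outside $Z$, use the resulting costs in both states. For $f\in Z$, choose $c_f(\cdot,\good)$ with value $0$ at zero if $f\in r_0$ and value $1$ otherwise, and let $c_f(\cdot,\bad)=c_f(\cdot,\good)+2M$. The prior is uniform.

For large $M$, no edge of $Z$ is used along the ramp under the prior. For $s\ge1/2$, this is because $y(s)$ is still an equilibrium once $M\ge\max_fq_f$. For $s\le1/2$, the demand $d(s)$ is feasible in the network without $Z$. By Lemma~\ref{le:eq}, the equilibrium route costs of that network are bounded on $[0,1/2]$, and it suffices to take $M$ above this bound. So the belief never moves.

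In state $\good$, route $r_0$ is the only route in $\cR_i$ that costs zero at zero load, since every other one has an edge outside $r_0$. For small $s>0$ it is thus the unique cheapest route, and $x^*_e(d(s),\delta_{\good})>0$. Weak learning fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:bounded}]
A jam at $d$ saturates every bottleneck for $d$, so Theorem~\ref{th:learning} gives sufficiency.

Conversely, consider a jam at a finite $d$, with loads $x$ and prices $p$. Let $z$ be the load of another flow with demand $d$ that does not exceed the capacities. Since $p$ supports the jam, $\sum_ep_e(z_e-x_e)\ge0$. Every term is nonpositive, so all of them vanish. Thus the jam saturates only bottlenecks.

If $e$ is a bottleneck for no point of $\overline S$, Lemma~\ref{le:jam} gives $b:=\sup_{d\in S}x^*_e(d,c)<\gamma_e$ for any profile $c$. The profile obtained by adding $z\mapsto(z-b)^+$ to $c_e$ is never distinguished from $c$.
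\end{proof}

\subsection{Common origin}

\begin{proof}[Proof of Theorem~\ref{th:origin}]
By Corollary~\ref{co:iff}, we must show that (i)--(iii) hold exactly when every jam at $\bar d$ saturates all edges.

Extend the routes to $\sT$, so that every jam saturates the added edges. Given a jam with prices $p$, let $\pi(v)$ be the $p$-distance from $\sO$ to $v$, and let $\pi(\sT)$ exceed all these distances. An edge $e=(u,v)$ of $\cN$ satisfies $\pi(v)-\pi(u)\le p_e$, with equality if it is used. Therefore, in $\cN^+$,
\begin{equation}\label{eq:potential}
\text{an edge $(u,v)$ is saturated}\iff\pi(v)>\pi(u).
\end{equation}
Moreover, an edge with infinite load lies on a route with infinite flow. Such a route is contained in $\cH$ and all its edges are saturated.

\emph{Sufficiency.}
Assume (i)--(iii) and fix a jam. We claim that a component of the SP decomposition of $\cH$, with terminals $a$ and $b$, is entirely saturated whenever $\pi(b)>\pi(a)$. For an edge this is \eqref{eq:potential}. For a parallel composition it follows by induction.

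For a series composition with middle vertex $w$, the potential increases across at least one of the two parts. That part is saturated by induction, so a route with infinite flow meets it. The inner vertices of the component touch no other edge of $\cH$, so this route visits $a$, $w$ and $b$ in turn. Hence $\pi(a)<\pi(w)<\pi(b)$, and both parts are saturated. This proves the claim. Since $\pi(\sT)>\pi(\sO)$, all of $\cH$ is saturated.

Suppose that some edge is unsaturated. At a vertex outside $\cH$ other than $\sO$ and $\sT$, capacities and loads are finite and balanced, and hence so are their differences. By acyclicity, the edge extends to a path of unsaturated edges from some $u$ to some $v\neq u$, each of which is $\sO$, $\sT$ or a vertex of $\cH$. No edge enters $\sO$, and the edges entering $\sT$ are saturated. So $v$ belongs to $\cH$. Then $\cH$ is nonempty and contains $u$ as well. By (iii), $\pi(v)>\pi(u)$. But by \eqref{eq:potential}, $\pi$ does not increase along the unsaturated path, a contradiction.

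\emph{Necessity.}
Assume that every jam saturates all edges. A jam exists by Lemma~\ref{le:jam}. Its potential shows that $\cN^+$ is acyclic, and its loads equal the capacities. This gives (i). It also shows that $\cH$ is a union of paths from $\sO$ to $\sT$. We may suppose that $\cH$ is nonempty.

Call a function $\pi$ on the vertices of $\cH$ \emph{admissible} if it is nondecreasing along the edges of $\cH$, and if the edges on which it increases strictly form a union $\cH'$ of $\sO$--$\sT$ paths that contains every edge of $\cH$ entering $\sT$.

\emph{Claim. An admissible $\pi$ extends to all vertices in such a way that some jam at $\bar d$ saturates exactly those edges of $\cN$ on which $\pi$ increases strictly.}

Consider variables $z_e\in[0,\gamma_e]$ on the finite-capacity edges of $\cN$, and fix $z_e=\gamma_e$ on the finite-capacity edges entering $\sT$. Impose conservation at the vertices outside $\cH$, and maximize
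\[
\sum_{v\text{ in }\cH}\pi(v)\cdot(\text{net inflow of $z$ at $v$}).
\]
This linear program is bounded, and it is feasible by (i). Every solvable linear program has a strictly complementary pair of primal and dual solutions \citep{GT56}. Take such a pair, and use the multipliers of the conservation constraints to extend $\pi$. For each finite-capacity edge $e=(u,v)$ of $\cN$ we obtain
\[
z_e=\gamma_e\iff\pi(v)>\pi(u),\qquad z_e=0\iff\pi(v)<\pi(u).
\]

Restore conservation at each vertex $v\ne\sO,\sT$ of $\cH$ by adding a finite flow along a path of $\cH$ from $\sO$ to $v$ or from $v$ to $\sT$. Decompose the result into $\sO$--$\sT$ paths and cycles. The potential is nondecreasing on every edge of $\cN$ that carries flow, so it is constant on each cycle. Discard the cycles, and put infinite flow on all the $\sO$--$\sT$ paths of $\cH'$.

The resulting flow has demand $\bar d$ and saturates the stated edges. Put $p_{(u,v)}=(\pi(v)-\pi(u))^+$. Each route of commodity $i$ has price at least $\pi(\sD_i)-\pi(\sO)$, with equality if it is used. This proves the Claim.

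Under our assumption, the Claim says that every admissible $\pi$ has an extension that increases strictly on all edges of $\cN$. If (iii) fails for $u$ and $v$, then $v\ne\sT$, and $\cH$ has a topological numbering $\pi$ with $\pi(v)<\pi(u)$. This $\pi$ is admissible, but no extension increases along the path from $u$ to $v$ in $\cN$. So (iii) holds.

Suppose that (ii) fails. Apply to $\cH$ the usual reductions \citep{Du65}: merge parallel edges, and suppress vertices of in-degree and out-degree one, for as long as possible. Each edge of the reduced graph stands for an SP subnetwork of $\cH$ attached to the rest only at its ends. The reduced graph is not a single edge, so it has a vertex of in-degree at least two. In a topological order, let $v$ be the first such vertex and let $u$ be its last in-neighbor.

Then $u\ne\sO$, so $u$ has in-degree one and out-degree at least two. The edge $(u,v)$ is the only path from $u$ to $v$, because another one would enter $v$ from a later in-neighbor. In particular $v\ne\sT$, since a second edge leaving $u$ continues to $\sT$.

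Let $B\subset\cN$ be the subnetwork represented by $(u,v)$. Contracting $B$ leaves $\cH$ acyclic. So some $\pi$ is constant on $B$ and increases strictly on all other edges of $\cH$. After $B$ is removed, $u$ keeps an outgoing edge and $v$ keeps an incoming edge, so the remaining edges form a union of $\sO$--$\sT$ paths. Thus $\pi$ is admissible but does not increase on $B$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:origin}]
(a) Here $\cH=\cN^+$, so (ii) implies (i) and (iii). If a jam leaves an edge unsaturated, setting its finite entries to zero gives a jam that leaves this edge unused. The two guarantees therefore coincide.

(b) By the proof of Proposition~\ref{pr:bounded}, a jam at $\gamma$ saturates exactly the bottlenecks. An edge in a minimum cut is a bottleneck. The capacity of any other edge can be lowered without changing the maximum flow, so it is not one.
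\end{proof}

\subsection{Undecidability}

We use the theorem that no algorithm decides whether a polynomial with integer coefficients has a root in the positive integers \citep{M70,D73}. We first encode a polynomial by inequalities between unknown increasing functions, and then encode these inequalities by a network.

A \emph{system} is a finite list of \emph{clauses} $\min_kA_k\le B$. Here $B$ and the finitely many $A_k$ are linear forms in $\alpha_1,\beta_1,\dots,\alpha_n,\beta_n$ whose coefficients are all positive integers. We substitute for these variables the values $\alpha_j(s_j)$ and $\beta_j(s_j)$ of continuous, strictly increasing, unbounded functions from $\R_+$ to $\R_+$. The functions form an \emph{exact solution} if they are Lipschitz and all clauses hold for all $s\in\R_+^n$. They form an \emph{approximate solution} if, for some constant $K$, we have $\min_kA_k\le B+K$ for all clauses and all $s\in[1,\infty)^n$.

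\begin{lemma}\label{le:system}
From an integer polynomial $P$ one can compute a system with the following properties. If $P$ has no root in the positive integers, the system has an exact solution. Otherwise it has no approximate solution.
\end{lemma}

\begin{proof}
A \emph{term} is an expression built from nonnegative variables by rational linear combinations, absolute values, and the operations $\tau\mapsto\varphi_k(|\tau|)$ for $k=1,2,3$. Nonzero constants are not allowed. An \emph{interpretation} is a choice of $1$-Lipschitz functions $\varphi_k\colon\R_+\to\R$ with $\varphi_k(0)=0$.

Maxima and minima of terms are terms. So finitely many equations and weak inequalities between terms can be written as one inequality $\Psi\le0$. Each term has a computable Lipschitz constant that is valid for all interpretations. Call $\Psi$ \emph{satisfiable} if some interpretation makes it nonpositive everywhere.

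\emph{Step 1. Arithmetic on $[0,1]$.}
Let $P$ have $\ell$ variables and degree at most $m$, where $m\ge1$. Let $Q$ be the polynomial $(x_1\cdots x_\ell)^mP(1/x_1,\dots,1/x_\ell)$, and put
\[
W(x)=(x_1\cdots x_\ell)^m-|Q(x)|,\qquad \Lambda=\{0\}\cup\{1,1/2,1/3,\dots\}.
\]
Then $P$ has no root in the positive integers if and only if $W\le0$ on $\Lambda^\ell$. Let $M$ be an integer Lipschitz constant for $W$ on $[0,1]^\ell$ in the sum norm. Write
\[
\sigma(x)=x-\varphi_1(|1+x|),\qquad \eta(x)=\varphi_2(|1+x|),\qquad
x\circ y=\sigma\bigl(\tfrac{x+y}2\bigr)-\sigma\bigl(\tfrac{|x-y|}2\bigr).
\]
Let $W^\circ$ be $W$ with the products in its monomials computed by $\circ$. Consider the following conditions, for all values of the variables in $[0,1]$:
\begin{gather}
\sigma(1)=1,\qquad \sigma(x)+\sigma(y)=2\sigma\bigl(\tfrac{x+y}2\bigr)+2\sigma\bigl(\tfrac{|x-y|}2\bigr),\label{eq:square}\\
\eta(1)=0,\qquad |\eta(y)|\le|\eta(x)|+|y+x\circ y-x|,\label{eq:integers}\\
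W^\circ(x_1,\dots,x_\ell)\le M\textstyle\sum_j|\eta(x_j)|.\label{eq:root}
\end{gather}

Suppose that they hold. Condition \eqref{eq:square} gives $\sigma(0)=0$ and, by induction, $\sigma(jh)=j^2\sigma(h)$ whenever $jh\le1$. Hence $\sigma(x)=x^2$ and $x\circ y=xy$ on $[0,1]$. Taking $x=1/j$ and $y=1/(j+1)$ in \eqref{eq:integers} shows that $\eta$ vanishes on $\Lambda$. By \eqref{eq:root}, $P$ has no root.

Conversely, suppose that $P$ has no root. Then the conditions hold for
\begin{equation}\label{eq:phi}
\varphi_1(1+x)=x(1-x),\qquad\varphi_2(1+x)=\operatorname{dist}(x,\Lambda)\qquad(0\le x\le1).
\end{equation}
For \eqref{eq:integers}, note that $x\mapsto x/(1+x)$ is $1$-Lipschitz and maps $\Lambda$ into itself, and that $|y-x/(1+x)|\le|y+xy-x|$. Condition \eqref{eq:root} follows from the choice of $M$.

\emph{Step 2. Removing the constant.}
In \eqref{eq:square}--\eqref{eq:root}, including the definitions of $\sigma$ and $\eta$, replace each additive constant $a$ by $au$, where $u$ is a new variable. Replace every other variable $x$ by $\min\{x,u\}$. We obtain a term $\Psi_0(u,\cdot)$ such that the conditions read $\Psi_0(1,\cdot)\le0$. For $u>0$, the inequality $\Psi_0(u,\cdot)\le0$ says that they hold for the rescaled interpretation $z\mapsto\varphi_k(uz)/u$.

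Let $M'$ be an integer Lipschitz constant for $\Psi_0$ in $u$. Let $\Psi\le0$ express
\begin{equation}\label{eq:homog}
\varphi_3(2u)=-2\varphi_3(u),\qquad\Psi_0(u,\cdot)\le M'|\varphi_3(u)|.
\end{equation}
If $\Psi$ is satisfiable, then $\varphi_3$ has a zero in $[1,2]$, and Step~1 shows that $P$ has no root.

If $P$ has no root, use \eqref{eq:phi} and put $\varphi_3(1+x)=\min\{x,1-x\}$ for $0\le x\le1$. All three functions vanish at $1$ and $2$. Extend them to an interpretation by $\varphi_k(2z)=2\varphi_k(z)$ for $k=1,2$ and $\varphi_3(2z)=-2\varphi_3(z)$. Then $\Psi_0(u,\cdot)\le0$ for $u\in\{2^j:j\in\mathbb Z\}$, and by continuity for $u=0$. Since $|\varphi_3(u)|$ is the distance from $u$ to these points, \eqref{eq:homog} holds. Thus $\Psi$ is satisfiable exactly when $P$ has no root.

\emph{Step 3. Clauses.}
Treat the occurrences $\varphi_k(|\tau|)$ in $\Psi$ one at a time, innermost first. Replace the occurrence by $\varphi_k(z)$, with a new variable $z$, and subtract $M''\bigl|z-|\tau|\bigr|$ from the whole term, where $M''$ is a Lipschitz constant in $z$. The maximum of the new term over $z$ is the old term, so satisfiability is preserved.

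We arrive at a term $\Phi(z_1,w_1,\dots,z_n,w_n)$ with $w_j=\varphi_{k(j)}(z_j)$, where $\Phi$ contains no function symbol. By adding dummy variables we may assume that $k(\cdot)$ takes each value at least twice. Consider the inequalities
\begin{equation}\label{eq:flat}
\Phi\le0,\qquad |w_j|\le z_j,\qquad |w_j-w_l|\le|z_j-z_l|\quad\text{if }k(j)=k(l),\ j\neq l,
\end{equation}
and substitute $z_j=\alpha_j$ and $w_j=\beta_j-2\alpha_j$. By the distributive laws, a term without function symbols can be rewritten as a maximum of minima of rational linear forms. So \eqref{eq:flat} becomes a finite list of inequalities $\min_kL_k\le0$ with integer forms $L_k$. Taking for $B$ a large multiple of $\sum_j(\alpha_j+\beta_j)$, and $A_k=B+L_k$, gives our system.

If $\Psi$ is satisfiable, then $\alpha_j(s)=s$ and $\beta_j(s)=2s+\varphi_{k(j)}(s)$ form an exact solution.

Conversely, take an approximate solution and put $g_j(z)=\beta_j(\alpha_j^{-1}(z))-2z$ for large $z$. With $w_j=g_j(z_j)$, the inequalities \eqref{eq:flat} hold up to an additive constant whenever all $z_j$ are large. By a diagonal argument, $g_j(Nz)/N$ converges along a subsequence $N\to\infty$, for every $j$ and every rational $z>0$. By homogeneity and continuity, the limits satisfy \eqref{eq:flat} exactly. They therefore depend only on $k(j)$ and extend to an interpretation, for which $\Phi\le0$ everywhere. So $\Psi$ is satisfiable.
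\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:undecidable}]
Given a system, we build a network with a distinguished edge $e^*$. An exact solution will give a noiseless two-state game in which weak learning fails. The absence of an approximate solution will imply weak learning in every game with full support. By Lemma~\ref{le:system}, this proves the theorem.

\emph{The graph.}
A \emph{link} is a path of two new edges, and a \emph{spacer} is a path of three new edges. Their inner vertices are new.

For each occurrence of a form in a clause, build a \emph{column} as follows. For $j=1,\dots,n$, take a path, called a \emph{segment} of index $j$, whose edges are labeled $\alpha_j$ or $\beta_j$. Each label occurs as often as its coefficient in the form. Join the end of segment $j$ to the start of segment $j+1$ by a link.

For each $j$, add two more one-edge segments of index $j$, labeled $\alpha_j$ and $\beta_j$. These are the \emph{reference edges}. Join all segments of index $j$ into one path, \emph{row} $j$, with a spacer between consecutive segments.

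A \emph{test} consists of some \emph{safe} paths and one \emph{risky} path. Each clause gives a test, in which the columns of the $A_k$ are safe and the column of $B$ is risky. Each labeled edge $f$ of a column gives two tests involving the reference edge $f_0$ with the same label. In one, $f$ is safe and $f_0$ is risky. In the other, the roles are exchanged.

Add an edge $e^*$ with new endpoints. For each test $h$, add vertices $o_h,m_h,w_h,t_h$ and an edge $a_h=(w_h,t_h)$ of capacity $3$. Also add links
\begin{itemize}
\item from $o_h$ to the start of each path of the test;
\item from the end of each safe path to $t_h$, and from the end of the risky path to $w_h$;
\item for every spacer, from $o_h$ to the tail of its middle edge, and from the head of that edge to $t_h$;
\item from $m_h$ to $w_h$, from $m_h$ to the tail of $e^*$, and from the head of $e^*$ to $t_h$.
\end{itemize}

\emph{The commodities.}
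Each row and each spacer has a \emph{heavy} commodity from its first vertex to its last. A \emph{light} commodity from $u$ to $v$ has destination $v$ and a new origin, joined to $u$ by a new edge of capacity $1$, called its \emph{gate}. The light commodities are a \emph{probe} from $o_h$ to $t_h$ and a \emph{monitor} from $m_h$ to $t_h$, for each test $h$, and a \emph{filler} from the tail to the head of each labeled edge, each edge of a link and each $a_h$. All unspecified capacities are infinite.

The network is acyclic, and a path that leaves a row never returns to it. The following facts result directly from the construction.
\begin{itemize}
\item Heavy commodities and fillers have one route each.
\item Monitor $h$ has two routes, one through $a_h$ and one through $e^*$. Only monitors can use $e^*$.
\item The routes of probe $h$ that contain no spacer edge are exactly those that follow one of the paths of test $h$. Indeed, without spacers one cannot pass from one column or reference edge to another, and $t_h$ cannot be reached from $w_{h'}$ or $t_{h'}$ when $h'\ne h$.
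\item Only three commodities, all of them light, can use $a_h$.
\end{itemize}
Consequently, $\cD$ is the product of a copy of $[0,\infty)$ for each heavy commodity and a copy of $[0,1)$ for each light one.

\emph{An exact solution gives failure.}
Give each labeled edge the function named by its label as its cost. Gates cost $1/(1-x)$, the edges $a_h$ cost $1/(3-x)$, and the edges of links and spacers cost $x$. The edge $e^*$ costs $x$ in state $\good$ and $x+2M$ in state $\bad$. The prior is uniform and there is no noise.

Below, $O(1)$ is uniform over all feasible flows and over $M$. The total light demand is bounded. Hence links cost $O(1)$, and the costs of the three edges of a spacer differ by $O(1)$. If row $j$ has heavy demand $s_j$, its labeled edges cost $\alpha_j(s_j)+O(1)$ or $\beta_j(s_j)+O(1)$, because the solution is Lipschitz.

Let $r$ be a route of probe $h$ through $a_h$. If $r$ meets a spacer in an edge, let $r'$ be the route that goes from $o_h$ directly through the middle edge of that spacer to $t_h$. Otherwise $r$ follows the risky path, and we let $r'$ follow the cheapest safe path. The two routes share their gate. By the estimates above and the clauses, in both cases
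\[
\operatorname{cost}(r')\le\operatorname{cost}(r)-\operatorname{cost}(a_h)+O(1).
\]
So in equilibrium $a_h$ costs $O(1)$ if the probe uses it. If the probe does not, the load of $a_h$ is below $2$ and its cost is below $1$.

For large $M$, therefore, no monitor ever uses $e^*$ under the prior, and the belief never moves. In state $\good$, however, a monitor with a small demand, alone in the network, uses $e^*$, since $a_h$ costs at least $1/3$. Weak learning fails for every $F$ with full support.

\emph{Failure gives an approximate solution.}
Suppose that weak learning fails in some game with $S=\cD$. The proof of Theorem~\ref{th:learning}(b) then yields a cost profile $c$ and an edge that is unused at every demand. This edge must be $e^*$, since each other edge lies on all routes of some commodity. Thus $x^*(d,c)$ is also the equilibrium load of the network without $e^*$.

Fix a test $h$. Choose $\varepsilon\in(0,1)$ so close to $1$ that $c_{a_h}(3\varepsilon)$ exceeds the cost, at zero load, of the path from $m_h$ to $t_h$ through $e^*$. Fix $s\in[1,\infty)^n$. Give demand $s_j-\varepsilon$ to row $j$ and a large demand to every spacer. Give demand $\varepsilon$ to probe $h$, to monitor $h$, to the filler of $a_h$, and to the fillers of the labeled edges outside the risky path of $h$. All other demands are zero.

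Send the probe along the risky path and the monitor through $a_h$. Every labeled edge of row $j$ then has load $s_j$, and $a_h$ has load $3\varepsilon$. At these loads the monitor strictly prefers $e^*$, so they differ from $x^*(d,c)$. By uniqueness, this flow is not an equilibrium of the network without $e^*$.

In that network the probe is the only commodity with positive demand that has a choice. So it has a strictly cheaper route. When the spacer demands are large enough, this route contains no spacer edge, and hence follows a safe path. Let $c[\omega]$ be the total cost of the labeled edges of a path $\omega$, those in row $j$ being evaluated at $s_j$. We have shown that
\[
\min_{\omega\text{ safe}}c[\omega]\le c[\text{risky path}]+K_h .
\]
Here $K_h$ is $c_{a_h}(3\varepsilon)$ plus the cost, at load $\varepsilon$, of the links on the probe's risky route. It does not depend on $s$.

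The two tests of a labeled edge now show that its cost differs from that of its reference edge by a bounded amount on $[1,\infty)$. The tests of the clauses then show that the costs of the reference edges form an approximate solution.
\end{proof}

\section{Concluding remarks}\label{se:remarks}

\subsection{Speed of learning}

The conditions of Theorem~\ref{th:learning} force exploration under every belief. With the classical Hellinger affinity argument, this gives a rate that is uniform in the prior.

\begin{proposition}
Assume the hypotheses of Theorem~\ref{th:learning}(a). Let $\cT$ be finite. Conditionally on $(\Theta,\cF^t,D^t)$, let the noises on the used edges be independent Gaussians with variances $v_e(x^t_e,D^t)>0$. Then there is $\rho<1$, independent of the prior, such that
\[
\Ex\bigl[1-\mu^{t+1}(\Theta)\bigr]\le(|\cT|-1)\rho^t\qquad\text{for all }t\ge0.
\]
\end{proposition}

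\begin{proof}
For states $\theta\ne\theta'$ and a belief $\nu$, write $x=x^*(d,\nu)$ and put
\[
\rho_{\theta\theta'}(\nu)=\int\exp\Bigl(-\sum_{e:x_e>0}\frac{(c_e(x_e,\theta)-c_e(x_e,\theta'))^2}{8v_e(x_e,d)}\Bigr)F(\mathrm dd).
\]
The sum is lower semicontinuous in $(d,\nu)$. It is positive at some $d\in S$, because each load ranges over all of $[0,\gamma_e)$. Hence $\rho_{\theta\theta'}(\nu)<1$. By Fatou's lemma, $\rho_{\theta\theta'}$ is upper semicontinuous. Its maximum $\rho$ over all beliefs and pairs of states is therefore below $1$.

The integrand is the Hellinger affinity of the two laws of the observations. So Bayes' rule gives
\[
\Ex\Bigl[\sqrt{\mu^{t+1}(\theta)\mu^{t+1}(\theta')}\Bigm|\cF^t\Bigr]=\rho_{\theta\theta'}(\mu^t)\sqrt{\mu^t(\theta)\mu^t(\theta')}.
\]
Consequently,
\[
\Ex[1-\mu^{t+1}(\Theta)]=\Ex\sum_{\theta\ne\theta'}\mu^{t+1}(\theta)\mu^{t+1}(\theta')
\le\rho^t\sum_{\theta\ne\theta'}\sqrt{\mu(\theta)\mu(\theta')}\le(|\cT|-1)\rho^t.\qedhere
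\]
\end{proof}

\subsection{Future work}

Theorem~\ref{th:undecidable} concerns weak learning. It uses an unbounded number of commodities, and both finite and infinite capacities. We do not know whether the full-support problem remains undecidable for strong learning, for a fixed number of commodities, or when all capacities are infinite. It would also be useful to have a graph-theoretic form of Corollary~\ref{co:iff} for commodities that share neither an origin nor a destination.

\section{List of symbols}

\begin{longtable}{p{.16\textwidth}p{.76\textwidth}}
$c_e$, $C_e^t$ & cost function of edge $e$, and its observed cost in period $t$\\
$d$, $\bar d$, $D^t$ & demand vector, limit demand, and random demand in period $t$\\
$\cD$ & set of feasible demands\\
$F$, $S$ & demand distribution and its support\\
$\cF^t$ & public information before period $t$\\
$\cH$ & subgraph of $\cN^+$ formed by the edges of infinite capacity\\
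$I$ & set of commodities\\
$\cN$, $\cN^+$ & network, and network with the added sink $\sT$\\
$\sO_i$, $\sD_i$, $\cR_i$ & origin, destination and routes of commodity $i$\\
$p$, $\pi$ & edge prices and vertex potential\\
$x$, $x^*$, $y$ & load, equilibrium load and flow\\
$\gamma_e$, $\gamma$ & capacity of edge $e$, and of a single-commodity network\\
$\Theta$, $\cT$ & state and state space\\
$\mu$, $\mu^t$, $\mu^\infty$ & prior, posterior and limit belief\\
$\xi_e^t$, $v_e$ & noise and bound on its variance
\end{longtable}

\end{document}
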